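\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\hP}{\hat{P}}
\newcommand{\tP}{\tilde{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\dist}{dist}

\title{How Many Eigenvectors Does Private PCA Need?\\
The Sample Complexity of Output Perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gilad-Bachrach and Gonen proposed making PCA private by calling an ordinary
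solver once and randomizing its answer. We ask what this costs, and whether the
cost can be recovered by requesting more eigenvectors than will be released.
We determine, up to absolute constants, the sample complexity of releasing $k$
principal components from the top $m$ eigenvectors, under pure, concentrated and
approximate differential privacy.

Two separate costs appear. The first is a factor $\sqrt{1+1/(m\gamma)}$, where
$\gamma$ is the eigengap. The second remains even on well-conditioned data of
rank exactly $k$. There, at constant accuracy, matching input perturbation takes
$\Theta(k)$ extra eigenvectors under pure privacy, $\Theta(\sqrt k)$ under
concentrated privacy, and none under approximate privacy with
$\delta\ge e^{-d}$. For $k=m=1$ we improve their pure bound from $d^{3/2}$ to $d$,
and show that the result is optimal among output perturbations in every
parameter.
\end{abstract}

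\section{Introduction}
Principal component analysis (PCA) is usually carried out by a solver that
returns a few leading eigenvectors and never forms the covariance matrix. When
the data are sensitive, it is convenient to leave this solver alone and obtain
differential privacy afterwards, from its answer only. This is called
\emph{output perturbation}. Gilad-Bachrach and Gonen \cite{GG} showed that it
works under an eigengap assumption. Their mechanism receives the leading
eigenspace and the eigengap, and uses the latter to scale the noise.

The solver's answer determines the optimal subspace exactly, so it might seem to
contain everything a private mechanism could use. We show that it does not. A
private mechanism must behave consistently on nearby samples, and for this it
benefits from eigenvectors that are irrelevant to accuracy. Our main contribution
is a tight tradeoff between the number of eigenvectors computed and the number of
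records needed. The lower bound holds for every way of processing the solver's
answer, and an explicit mechanism matches it.

\subsection{Problem Definition}
A sample $S$ is a finite multiset in the unit ball of $\reals^d$. Let
$A=A(S)=\sum_{x\in S}xx^\top$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$
and orthonormal eigenvectors $u_1,\dots,u_d$. A mechanism outputs an orthogonal
projector $\hP$ of rank $k<d$, whose excess loss is
\[
\exc_A(\hP)=\sum_{i\le k}\lambda_i-\tr(A\hP)~.
\]
We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius
and trace norms. Throughout, $0<\eps\le1$, $0<\eta\le 1/3$ and
$0\le\gamma\le1/(4k)$.

\medskip
\noindent\textbf{Accuracy at size $n$:} whenever $|S|=n$ and
$\lambda_k-\lambda_{k+1}\ge\gamma n$, we have $\exc_A(\hP)\le\eta n$ with
probability at least $0.9$. This is the empirical problem to which \cite{GG}
reduces its distributional one. No sample has normalized gap above $1/k$.

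\medskip
\noindent\textbf{Privacy:} two samples, of any size, are neighbors if one is
obtained from the other by adding a record. Their output laws $\mu,\nu$ must be
\emph{close}, meaning that the following holds in both orders.
\begin{itemize}
\item \emph{Pure} ($\delta=0$) or \emph{approximate} ($0<\delta\le\eps^2/d$)
privacy: $\nu(\cF)\le e^\eps\mu(\cF)+\delta$ for all events $\cF$.
\item \emph{Concentrated} privacy \cite{BS}: for every $p>1$, the R\'enyi
divergence of order $p$ of $\nu$ from $\mu$ is at most $p\eps^2/2$. Here we set
$\delta=0$.
\end{itemize}

\begin{definition}\textbf{(Rank-$m$ output perturbation)}
For $k\le m\le d$, let $[A]_m=\sum_{i\le m}\lambda_iu_iu_i^\top$, with ties broken
by any rule that depends only on $A$. A rank-$m$ output perturbation is a
randomized function of $[A]_m$, the eigenvalues $\lambda_1,\dots,\lambda_d$ and
$|S|$. The sample complexity $n_m$ is the least $n_0$ such that, for every
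$n\ge n_0$, some private rank-$m$ output perturbation is accurate at size $n$.
\end{definition}

The mechanism of \cite{GG} has $m=k$. At the other end, $m=d$ allows every
function of $A$, including input perturbation and the exponential mechanism.
Revealing the whole spectrum strengthens our lower bounds; our algorithm reads
only $[A]_m$ and $\lambda_{m+1}$.\footnote{The definition also covers mechanisms
that receive the vectors $u_1,\dots,u_m$ and work with every correct solver. Use
the solver that draws their signs, and the bases of eigenspaces of $[A]_m$,
uniformly at random.}

\section{Algorithms and Main Result}
Let $q=m-k+1$. For a target size $n$, put $g=\gamma n$ and $b=g+n/m$. These are
public parameters. Fix a smooth nondecreasing function $s$ that equals $0$ on
$(-\infty,0]$ and $1$ on $[1,\infty)$, and let $r(y)=\int_0^y s(|z|-1)\,dz$. We
pass the eigenvalues through the filter
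\begin{equation}\label{eq:filter}
f_t(x)=g\,s\big(4(x-t)/g\big)+b\,r(x/b)~.
\end{equation}
The first summand is a step, which we try to place inside the eigengap. The
second preserves the weight of large eigenvalues. The matrix $f_t(A)$ has
constant global sensitivity. Moreover, $f_t$ vanishes on $[0,\min\{t,b\}]$, so
$f_t(A)=f_t([A]_m)$ whenever $\lambda_{m+1}\le\min\{t,b\}$.

The last condition must be checked privately. Instead of $\lambda_{m+1}$, which
has sensitivity $1$, we test the upper bound
$\tau=q^{-1}\sum_{i=k+1}^{m+1}\lambda_i$, which has sensitivity $1/q$. This is how
extra eigenvectors shrink the safety margin of the test.

Let $\pi$ be the standard normal density in the concentrated case and the
standard Laplace density otherwise. Let $\Lambda=(28/\eta)^{kd}$, and let $L\ge5$
be minimal subject to
\begin{equation}\label{eq:L}
\pi(L-1)\le\max\{1/(100\Lambda),\,\delta/2\}~.
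\end{equation}
The absolute constant $K$ and the random matrix $Z$ in Algorithm~\ref{alg} come
from Lemmas~\ref{lem:lip} and~\ref{lem:noise}.

\begin{algorithm}[ht]
\caption{Private PCA from $m$ eigenvectors}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $[A]_m$ and $\lambda_{m+1}$
\STATE Let $\eps_0=\eps/4$ and $\tau=q^{-1}\sum_{i=k+1}^{m+1}\lambda_i$
\STATE Independently draw $\xi_1,\xi_2\sim\pi$, a standard Gaussian
$G\in\reals^{d\times k}$, $E=(K/\eps_0)Z$, and a coin that shows heads with
probability $0.99$
\STATE Let $t=\lambda_{k+1}+g/2+\xi_1/\eps_0$ and
$\hat\tau=\tau+(L+\xi_2)/(q\eps_0)$
\IF{$\tau\le\hat\tau\le\min\{t,b\}$ and the coin shows heads}
\STATE Let $U\in\reals^{d\times k}$ hold the top $k$ eigenvectors of
$f_t([A]_m)+E$
\STATE Let $Y=U+\eta G/(12\sqrt d)$
\ELSE
\STATE Let $Y=\sqrt{2/d}\;G$
\ENDIF
\STATE Return the projector $\hP$ onto the column span of $Y$
\end{algorithmic}
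\end{algorithm}

The privacy notion enters our bounds through two quantities, $N$ and $H$. Write
$\ell=\ln(1/\delta)$, so that $\ell=\infty$ when $\delta=0$.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & $N$ & $H$\\
\midrule
pure & $d$ & $kd\ln(1/\eta)$\\
approximate & $\sqrt{d\min\{d,\ell\}}$ & $\min\{kd\ln(1/\eta),\ell\}$\\
concentrated & $\sqrt d$ & $\sqrt{kd\ln(1/\eta)}$\\
\bottomrule
\end{tabular}
\end{center}
In all three cases,
\begin{equation}\label{eq:HN}
L=O(H)\qquad\text{and}\qquad H\le kN\ln(1/\eta)\le kN/\sqrt\eta~.
\end{equation}
Below, $c>0$ is a sufficiently small absolute constant, and asymptotic notation
hides absolute constants only.

\begin{theorem}\label{thm:main}\textbf{(Main theorem)}
Suppose that $k\le m\le cd$, $\gamma>0$ and $\eta\le ck(\gamma+1/m)$. Under each
of the three privacy notions,
\[
n_m=\Theta\left(\frac{1}{\gamma\eps}\left[N\sqrt{\frac{k(\gamma+1/m)}{\eta}}
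+\frac{H}{m-k+1}\right]\right),
\]
and Algorithm~\ref{alg} attains this bound.
\end{theorem}

\begin{theorem}\label{thm:full}\textbf{(Access to the whole matrix)}
If $k\le cd$ and $\eta\le ck\gamma$, then
\[
n_d=\Theta\left(\frac N\eps\sqrt{\frac{k}{\gamma\eta}}\right).
\]
\end{theorem}

The first term of Theorem~\ref{thm:main} exceeds $n_d$ by a factor
$\sqrt{1+1/(m\gamma)}$. Two special cases separate this cost from that of the
second term.

\begin{corollary}\textbf{(One component)}
Let $k=1$, $d\ge1/c$ and $\eta\le c$. Then
$n_1=\Theta\big(N/(\gamma\eps\sqrt\eta)\big)$. If $\eta\le c\gamma$, this is
$\Theta(\gamma^{-1/2})$ times $n_d$.
\end{corollary}

Under pure privacy, this replaces the bound $\tilde O(d^{3/2}/(\gamma\eps\eta))$
of \cite{GG} by $\Theta(d/(\gamma\eps\sqrt\eta))$, with the same oracle (see
Remark~\ref{rem:oracle}). Under approximate privacy, it shows that the
near-optimality of output perturbation asserted there does not extend to the
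dependence on the gap.

\begin{corollary}\label{cor:extra}\textbf{(The value of $p$ extra eigenvectors)}
Let $\gamma=1/(4k)$, $\eta=c/4$ and $k+p\le cd$. Then
\[
\frac{n_{k+p}}{n_d}=
\begin{cases}
\Theta\big(1+k/(p+1)\big) & \text{under pure privacy,}\\
\Theta\big(1+\sqrt k/(p+1)\big) & \text{under concentrated privacy,}\\
\Theta(1) & \text{under approximate privacy with }\delta\ge e^{-d}.
\end{cases}
\]
\end{corollary}

The lower bounds in Corollary~\ref{cor:extra} use accuracy only on samples for
which $A$ is a multiple of a rank-$k$ projector. On these samples $[A]_k=A$, so
the extra eigenvectors carry no information at all. They reduce the sample size
by a factor of up to $k$ because of what they would reveal on other samples.

Finally, an eigengap assumption is unavoidable unless the solver computes about
$k/\eta$ eigenvectors.

\begin{theorem}\label{thm:nogap}\textbf{(No eigengap)}
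Let $\gamma=0$, $k\le m\le cd$ and $\eta\le c/4$. If $m\le ck/\eta$, then
$n_m=\infty$. If $m\ge20k/\eta$, then both $n_m$ and $n_d$ are
$\Theta(kN/(\eps\eta))$.
\end{theorem}

\section{Related Work}
Since \cite{GG}, output perturbation has been developed mainly under approximate
privacy. Cai, Xia and Zha \cite{CXZ} and d'Orsi and Novikov \cite{DN1} add
Gaussian noise to the leading projector, the latter after privately estimating
the gap. Khayatian, Vullikanti and Konar \cite{KVK} use propose-test-release
\cite{DL} for the leading eigenvector of a graph. For $m=k$ and $\ell\le d$, our
upper bound can be obtained by such methods. Lin, Wang, Ma and Wang \cite{LWMW}
make propose-test-release pure by adding small noise and mixing with a fixed law,
and the last steps of Algorithm~\ref{alg} follow their idea. It requires a safety
margin proportional to the dimension of the output, here about $kd$.
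Theorem~\ref{thm:main} shows that no method avoids this cost when $m=k$, and that
$p$ extra eigenvectors divide it by $p+1$. We know of no earlier lower bound for
output perturbation in PCA beyond those that hold for all mechanisms.

Given the whole matrix, one can use the exponential mechanism \cite{CSS,KT}, the
noisy power method \cite{HP} or input perturbation \cite{DTTZ}. Pure input
perturbation with optimal spectral error is due to \cite{DN2}; see also
\cite{DNM}. The upper bound in Theorem~\ref{thm:full} follows from these input
perturbation results, and we include that theorem as a benchmark. The lower
bounds of \cite{CSS,KT,DTTZ} apply to all mechanisms, so they cannot detect a
dependence on $m$. Our proofs combine a symmetry special to truncation with the
packing method \cite{HT}, and with the use of group privacy to obtain the
dependence on $\delta$ \cite{SU}.

Other algorithms inspect individual records and exploit further structure, such
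as nearly low rank \cite{SS,Ts} or light tails \cite{LKJO,DS,EN}. They are not
functions of $A$, and our lower bounds do not apply to them.

The closest questions have been studied for histograms. Durfee and Rogers
\cite{DR} privately select frequent items given only the largest counts. Lebeda
and T\v{e}tek \cite{LT} privatize a Misra--Gries sketch, lowering its sensitivity
with a threshold at the stream length divided by the sketch size. The second
summand of \eqref{eq:filter} is a spectral version of that threshold.

\section{Analysis}
After collecting standard facts, we prove that Algorithm~\ref{alg} is private and
accurate, and then turn to the lower bounds. We use the notation
\[
\alpha=\sqrt{\frac{\eta}{k(\gamma+1/m)}}~,\qquad P=\sum_{i\le k}u_iu_i^\top~,\qquad
\Delta(\hP)=k-\tr(P\hP)=\tfrac12\|P-\hP\|_F^2~.
\]
Theorem~\ref{thm:main} then says that $\gamma\eps\,n_m=\Theta(N/\alpha+H/q)$
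whenever $\alpha^2\le c$.

\subsection{Background on Privacy and Concentration}
We use the Laplace and Gaussian mechanisms, adaptive composition and
post-processing \cite{DRoth,BS}. Two laws whose density ratio lies in
$[e^{-\eps},e^\eps]$ are also close in the concentrated sense
\cite[Proposition 1.4]{BS}.

Let $\dist(\mu,\nu)$ be the least number of steps in a chain of laws from $\mu$
to $\nu$ whose consecutive members are close. If $\dist(\mu,\nu)\le T$, group
privacy gives $\nu(\cF)\le e^{T\eps}(\mu(\cF)+\delta/\eps)$ in the pure and
approximate cases. In the concentrated case it bounds the R\'enyi divergence of
order $p$ by $pT^2\eps^2/2$ \cite[Proposition 1.9]{BS}.

Put $\psi(h)=\sqrt h$ in the concentrated case and $\psi(h)=\min\{h,\ell\}$
otherwise. Then $H=\psi(kd\ln(1/\eta))$, and $\psi(xh)\ge x\psi(h)$ for
$0\le x\le1$.

\begin{lemma}\label{lem:group}
(a) If $\nu(\cF)\ge1/2$ and $\mu(\cF)\le2e^{-h}$, then
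$\eps\dist(\mu,\nu)\ge\psi(h)/2-2$.

(b) If $\dist(\mu,\nu)\le2$ and $0\le\phi\le1$, then
$\bE_\nu\phi\le8(\bE_\mu\phi^2)^{1/2}+4\delta$.
\end{lemma}
\begin{proof}
Let $T=\dist(\mu,\nu)$. In the pure and approximate cases
$\delta/\eps\le e^{-\ell/2}$, so $1/2\le3e^{T\eps-\psi(h)/2}$, which gives (a).
Part (b) follows from $\bE_\nu\phi\le e^2\bE_\mu\phi+(1+e)\delta$.

In the concentrated case,
$T^2\eps^2/2\ge\mathrm{KL}(\nu\|\mu)\ge(h-\ln2)/2-\ln2$, which gives (a). For (b),
the divergence of order $2$ is at most $4$. Hence
$\bE_\mu(d\nu/d\mu)^2\le e^4$, and we apply the Cauchy--Schwarz inequality.
\end{proof}

We also need three standard tail bounds. A standard Gaussian $d\times j$ matrix
with $j\le d+1$ has norm at most $6\sqrt d$ with probability at least $1-e^{-8}$.
A uniform unit vector $z\in\reals^p$ satisfies
$\Pr[|z_1|>x]\le2e^{-px^2/2}$. Finally, $\Pr[\chi^2_p\le xp]\le(ex)^{p/2}$.

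\subsection{Sensitivity of the Filter and Privacy}
The first lemma is a classical argument about operator Lipschitz functions (see
\cite{AP}).

\begin{lemma}\label{lem:lip}
There is an absolute constant $K$ such that
$\|f_t(X)-f_t(X')\|_*\le K\|X-X'\|_*$ for all symmetric $X,X'$, all $t$ and all
$g,b>0$.
\end{lemma}
\begin{proof}
By shifting and scaling, it suffices to treat $\phi\in\{s,r\}$. In both cases
$\phi'$ is a constant $\kappa$ plus a smooth function of compact support. Thus
$\phi'(y)=\kappa+\int\rho(\omega)e^{i\omega y}d\omega$ with $\rho$ integrable, and
\[
\phi(X)-\phi(X')=\kappa(X-X')+\int\rho(\omega)\,
\frac{e^{i\omega X}-e^{i\omega X'}}{i\omega}\,d\omega~.
\]
The fraction equals $\int_0^1e^{i\omega vX}(X-X')e^{i\omega(1-v)X'}dv$, whose
trace norm is at most $\|X-X'\|_*$.
\end{proof}

Noise with the following properties is known \cite{DTTZ,DN2}. For completeness we
give a version that is easy to sample. It uses the Wishart law considered in
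\cite{JXZ}, but subtracts two copies in order to have full support.

\begin{lemma}\label{lem:noise}
There is a random symmetric matrix $Z$ with $\|Z\|=O(N)$ with probability $0.99$,
such that the laws of $X+Z/\eps_0$ and $X'+Z/\eps_0$ are close with parameters
$(\eps_0,\delta/2)$ whenever $\|X-X'\|_*\le1$.
\end{lemma}
\begin{proof}
In the concentrated case take $Z=(G_0+G_0^\top)/2$, where
$G_0\in\reals^{d\times d}$ is standard Gaussian. In the approximate case with
$\ell<d$, multiply this by $2\sqrt{\ln(3/\delta)}$. Both are symmetrized Gaussian
mechanisms, and $\|\cdot\|_F\le\|\cdot\|_*$.

In the remaining cases $N=d$. Take $Z=(G_1G_1^\top-G_2G_2^\top)/2$ with
independent standard Gaussian $G_1,G_2\in\reals^{d\times(d+1)}$. Then
$\|Z\|\le18d$ with probability $0.99$. Each $G_iG_i^\top/2$ has density
proportional to $e^{-\tr W}$ on $\{W\succeq0\}$, so $Z$ has density
\[
p(Z)\ \propto\ \int_{W\succeq0,\;W\succeq Z}e^{-\tr(2W-Z)}\,dW~.
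\]
For $D\succeq0$, replacing $Z$ by $Z+D$ shrinks the domain and multiplies the
integrand by $e^{\tr D}$. Hence $p(Z+D)\le e^{\tr D}p(Z)$. As $p$ is even, also
$p(Z-D)\le e^{\tr D}p(Z)$. Splitting a symmetric $D$ into its positive and
negative parts gives $p(Z+D)\le e^{\|D\|_*}p(Z)$.
\end{proof}

\begin{lemma}\label{lem:priv}
Algorithm~\ref{alg} is private.
\end{lemma}
\begin{proof}
Adding a record lowers no eigenvalue and raises the trace by at most $1$. So
$\lambda_{k+1}$ has sensitivity $1$ and $\tau$ has sensitivity $1/q$. Fix
neighbors $S,S'$, ordered so that $\tau\le\tau'$. Let $M$ be the algorithm, viewed
as returning $Y$. Let $M'$ be the variant that uses $f_t(A)$ and the test
$\tau'\le\hat\tau\le\min\{t,b\}$, with the same number $\tau'$ on both inputs.
Whenever either test passes, $\lambda_{m+1}\le\min\{t,b\}$ and so
$f_t([A]_m)=f_t(A)$. In particular, $M'(S')=M(S')$.

The mechanism $M'$ post-processes three releases: $t$, $\hat\tau$ and, if the test
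passes, $f_t(A)+E$. By Lemmas~\ref{lem:lip} and~\ref{lem:noise} and composition,
$M'(S)$ and $M'(S')$ are close with parameters $(3\eps_0,\delta/2)$. In the
concentrated case the parameter is $\sqrt3\eps_0\le\eps/2$.

It remains to compare $M(S)$ with $M'(S)$. They differ only when
$\tau\le\hat\tau<\tau'$, which forces $\xi_2\in[-L,-L+\eps_0]$. This has
probability $p_0\le\eps_0\pi(L-1)$. By \eqref{eq:L}, there are two cases.

If $\pi(L-1)\le\delta/2$, we are in the approximate case and the total variation
distance is at most $\delta/8$. Since $\delta/2+e^{3\eps_0}\delta/8\le\delta$, we
are done.

Otherwise $p_0\le\eps_0/(100\Lambda)$. Let $\sigma_0^2=2/d$ and
$\sigma=\eta/(12\sqrt d)$, and take densities with respect to the law of
$\sigma_0G$. For any $U$ with orthonormal columns, the density of $U+\sigma G$ is
at most
\[
\Big(\frac{\sigma_0}{\sigma}\Big)^{kd}
\exp\Big(\frac{k}{2(\sigma_0^2-\sigma^2)}\Big)
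\le\Big(\frac{12\sqrt{2e}}{\eta}\Big)^{kd}\le\Lambda~.
\]
So the densities of $M(S)$ and $M'(S)$ differ by at most $p_0\Lambda\le\eps_0/100$.
Because of the coin, both are at least $1/100$. Their ratio therefore lies in
$[e^{-\eps_0},e^{\eps_0}]$. Combining the two comparisons gives parameters
$(4\eps_0,e^{\eps_0}\delta/2)$, which suffices. In the concentrated case we have
a chain of two steps with parameter $\eps/2$, and group privacy gives $\eps$.
\end{proof}

\subsection{Accuracy under an Eigengap}
\begin{lemma}\label{lem:pert}
Let $B=f(A)$, where $f$ is nondecreasing and
$f(\lambda_i)-f(\lambda_j)\ge\max\{g,\kappa(\lambda_i-\lambda_j)\}$ for all
$i\le k<j$, with $g,\kappa>0$. If $\tP$ is a top-$k$ projector of $B+E$, then
$\exc_A(\tP)\le4k\|E\|^2/(\kappa g)$.
\end{lemma}
\begin{proof}
Let $a_i=1-u_i^\top\tP u_i$ for $i\le k$ and $a_j=u_j^\top\tP u_j$ for $j>k$. Both
families are nonnegative and sum to $\Delta=\Delta(\tP)$, which we may assume is
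positive. Therefore
\[
\exc_A(\tP)=\sum_{i\le k}a_i\lambda_i-\sum_{j>k}a_j\lambda_j
=\frac1\Delta\sum_{i\le k<j}a_ia_j(\lambda_i-\lambda_j)~.
\]
The same identity holds for $B$, so
$\exc_B(\tP)\ge\max\{g\Delta,\kappa\exc_A(\tP)\}$. On the other hand, $\tP$ is
optimal for $B+E$ and $\tP-P$ has rank at most $2k$, so
\[
\exc_B(\tP)\le\tr\big(E(\tP-P)\big)\le2\|E\|\sqrt{k\Delta}
\le2\|E\|\sqrt{k\exc_B(\tP)/g}~.
\]
Hence $\exc_B(\tP)\le4k\|E\|^2/g$.
\end{proof}

\begin{lemma}\label{lem:acc}
If $\alpha\le1$ and $g\eps\ge C(N/\alpha+H/q)$ for a large enough absolute
constant $C$, then Algorithm~\ref{alg} is accurate at size $n$.
\end{lemma}
\begin{proof}
With probability at least $0.9$, the coin shows heads, $|\xi_1|,|\xi_2|\le5$,
$\|E\|=O(N/\eps)$ and $\|G\|\le6\sqrt d$. Assume all of this. By the hypothesis
and \eqref{eq:HN},
\[
\lambda_{k+1}+g/4\le t\le\lambda_{k+1}+3g/4\le\lambda_k-g/4~,\qquad
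\tau\le\hat\tau\le\tau+g/4~.
\]
Also $\tau\le\lambda_{k+1}$ and $\tau\le\tr(A)/(m+1)\le n/m$, so the test passes.

The step in \eqref{eq:filter} equals $g$ at $\lambda_1,\dots,\lambda_k$ and $0$ at
the other eigenvalues. The function $r$ is nondecreasing, and $0\le y-r(y)\le2$
for $y\ge0$. Since $g\le b$, for $i\le k<j$ we get
\[
f_t(\lambda_i)-f_t(\lambda_j)\ge g+\max\{0,\lambda_i-\lambda_j-2b\}
\ge\frac{g}{2b}(\lambda_i-\lambda_j)~.
\]
Lemma~\ref{lem:pert} and the identity $kb=\eta n/\alpha^2$ give
\[
\exc_A(UU^\top)\le\frac{8kb\|E\|^2}{g^2}
=\eta n\cdot O\Big(\frac{N^2}{\alpha^2g^2\eps^2}\Big)\le\frac{\eta n}2~.
\]
Finally, $\|Y-U\|\le\eta/2$. Every unit vector in the span of $U$ is thus within
$\eta/2$ of the span of $Y$, so $\|\hP-UU^\top\|\le\eta/2$. This changes the loss
by at most $\eta\tr(A)/2\le\eta n/2$.
\end{proof}

\begin{remark}\label{rem:oracle}
For $m=k$, the same bound holds with exactly the oracle of \cite{GG}, which
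returns only $P$ and the gap. Use $\tau=\lambda_{k+1}-\lambda_k$, the test
$\tau\le\hat\tau\le-g/2$, and the matrix $gP$ in place of $f_t(A)$. If the test of
$M'$ in Lemma~\ref{lem:priv} passes, both neighbors have gap at least $g/2$. For
$g\ge4$ and $t=\max\{\lambda_{k+1},\lambda'_{k+1}\}$, the identity
$gP=g\,s(4(A-tI)/g)$ then holds for both. The proof of Lemma~\ref{lem:lip} gives
$\|gP-gP'\|_*\le K$, and privacy follows as before. For accuracy, the
Davis--Kahan theorem gives $\|UU^\top-P\|\le2\|E\|/g$. Hence
$\exc_A(UU^\top)\le\sum_{i\le k}a_i\lambda_i\le4n\|E\|^2/g^2$, which suffices
because $\alpha^2\le\eta$.
\end{remark}

\subsection{Symmetries of a Truncated Mechanism}
We now prepare the lower bound, under the hypotheses of Theorem~\ref{thm:main}.
Note that $d\ge1/c$ is large, and that $\alpha$ and $\eta$ are small. Fix a private
rank-$m$ output perturbation $M$ that is accurate at a size $n$ with
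$g=\gamma n\ge2$. Replace $M(S)$ by $O^\top M(OS)O$, where $O$ is a uniformly
random orthogonal matrix. This preserves privacy and accuracy, and the output law
still depends only on $|S|$ and $A(S)$.

Call $A\succeq0$ \emph{feasible} if $\sum_i\lceil\lambda_i\rceil\le n$. Such a
matrix comes from a sample of size $n$, made of multiples of its eigenvectors and
of zero vectors. Let $\mu_A$ be the output law on this sample. For orthogonal $R$,
let $R\mu$ be the law of $R\hP R^\top$ when $\hP\sim\mu$. Then
$\mu_{RAR^\top}=R\mu_A$.

\begin{lemma}\label{lem:sym}
Let $A,A'$ be feasible.

(a) If $RAR^\top=A$, or if $\lambda_m>\lambda_{m+1}$ and
$R[A]_mR^\top=[A]_m$, then $R\mu_A=\mu_A$.

(b) If $A+D=A'+D'$, where each of $D,D'$ is a sum of at most $T$ matrices
$xx^\top$ with $\|x\|\le1$, then $\dist(\mu_A,\mu_{A'})\le2T$.
\end{lemma}
\begin{proof}
In (a), for every $O$ the matrices $OAO^\top$ and $ORAR^\top O^\top$ have the same
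spectrum and the same truncation. For (b), add exactly $T$ records to each sample,
using zero vectors if needed. The resulting samples have the same size and the
same matrix, and hence the same output law.
\end{proof}

Let $e_1,\dots,e_d$ be the standard basis, and put
\[
P=\sum_{i\le k}e_ie_i^\top~,\qquad Q=\sum_{i\le m+1}e_ie_i^\top~,\qquad
w=e_{m+1}~,\qquad\cW=\mathrm{span}(e_{m+1},\dots,e_d)~.
\]
Our hard instance is
\begin{equation}\label{eq:hard}
A=\begin{cases}
gP,\quad\text{with }a=0, & \text{if }\gamma>1/(8m),\\
gP+aQ-ww^\top,\quad\text{with }a=n/(8m), & \text{if }\gamma\le1/(8m).
\end{cases}
\end{equation}
Its gap is at least $g$. It is feasible in the first case because
$k\lceil g\rceil\le2kg\le n/2$. In the second case $a\ge g\ge2$, so
$(m+1)\lceil a+g\rceil\le5ma\le n$. Write $\mu=\mu_A$. By Lemma~\ref{lem:sym}(a),
\emph{$\mu$ is invariant under all orthogonal maps that fix $\cW^\perp$
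pointwise}. In the second case, this says that the mechanism cannot tell $w$,
whose eigenvalue is $a-1$, from the null directions of $A$.

When $\gamma$ is small, the loss barely distinguishes $e_1,\dots,e_k$ from
$e_{k+1},\dots,e_{m+1}$. The next lemma shows that the mechanism must find $P$
anyway. It has to avoid the null directions, hence $w$, and hence, by privacy,
every direction that can be cheaply exchanged with $w$.

\begin{lemma}\label{lem:angle}
$\mu\big(\Delta(\hP)\le18k\alpha^2\big)\ge0.8$.
\end{lemma}
\begin{proof}
Let $\zeta=9k\alpha^2$. In the first case of \eqref{eq:hard},
$\exc_A(\hP)=g\Delta(\hP)$, so $\Delta(\hP)\le\eta/\gamma\le\zeta$ with
probability at least $0.9$.

In the second case, let $X=w^\top\hP w$ and $X'=\tr((I-Q)\hP)$. We have
$\exc_A(\hP)\ge aX'$ and $\eta n/a=8m\eta\le\zeta$. So the event
$\cG=\{X'\le\zeta\}$ has probability at least $0.9$. For $k<j\le m+1$, define
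\[
\phi_j=\mathbf 1_{\cG}\cdot\min\{1,\hP_{jj}/\zeta\}~.
\]
Then $\phi_{m+1}\le2X/(X+X')$, with the convention $0/0=0$. Here $X+X'$ is the
trace of the compression of $\hP$ to $\cW$. By invariance, we may replace $w$ in
the numerator by a uniform unit vector $z\in\cW$. For $B\succeq0$ on a space of
dimension $p$,
\[
\bE(z^\top Bz)^2=\frac{(\tr B)^2+2\tr B^2}{p(p+2)}\le\frac{3(\tr B)^2}{p^2}~.
\]
Taking $p=d-m\ge d/2$ gives $\bE_\mu\phi_{m+1}^2\le48/d^2$.

Let $R_j$ exchange $e_j$ and $w$. Since $R_jAR_j^\top+e_je_j^\top=A+ww^\top$,
Lemma~\ref{lem:sym}(b) gives $\dist(\mu,R_j\mu)\le2$. The event $\cG$ is invariant
under $R_j$. By Lemma~\ref{lem:group}(b) and $\delta\le1/d$,
\[
\bE_\mu\phi_j=\bE_{R_j\mu}\phi_{m+1}\le60/d~.
\]
By Markov's inequality, $\sum_j\phi_j\ge1$ has probability at most $60m/d\le0.1$.
If $\cG$ holds and $\sum_j\phi_j<1$, then
$\Delta(\hP)=\sum_{j=k+1}^{m+1}\hP_{jj}+X'\le2\zeta$.
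\end{proof}

\subsection{Matching Lower Bounds}
The first term of Theorem~\ref{thm:main} comes from tilting one leading
eigenvector toward the unseen direction $w$.

\begin{lemma}\label{lem:local}
$g\eps=\Omega(N/\alpha)$, with an implied constant that does not depend on $c$.
\end{lemma}
\begin{proof}
Let $\Pi=I-\hP$ and $\beta=\sqrt{180}\,\alpha$, so that $\beta^2\le0.1$. We have
$\Delta(\hP)=\sum_{i\le k}\|\Pi e_i\|^2$. Averaging over $i$ and applying Markov's
inequality on the event of Lemma~\ref{lem:angle}, we find $i\le k$ such that
$u=e_i$ satisfies $\mu(\|\Pi u\|\le\beta)\ge0.7$.

Let $h=\min\{d,\ell\}$, so that $h\ge\ln d$ is large. Let $y=\sqrt{h/d}\le1$ and
\[
\cF=\big\{\,|w^\top\Pi u|>(y/8)\|\Pi u\|\,\big\}~.
\]
By invariance, we may replace $w$ by a uniform unit vector in $\cW$. Hence
\[
\mu(\cF)\le2e^{-(d-m)y^2/128}\le2e^{-h/256}\le0.1~.
\]
Similarly $\bE_\mu[w^\top\hP w]\le k/(d-m)\le0.01$, so $w^\top\Pi w\ge0.9$ with
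probability at least $0.9$. Thus, with probability at least $1/2$ under $\mu$,
\begin{equation}\label{eq:three}
\|\Pi u\|\le\beta~,\qquad|w^\top\Pi u|\le y\beta/8~,\qquad w^\top\Pi w\ge0.9~.
\end{equation}
Let $\theta=y\beta$, and let $R$ be the rotation in the plane of $u$ and $w$ with
\[
u':=R^\top u=u\cos\theta-w\sin\theta~,\qquad w':=R^\top w=u\sin\theta+w\cos\theta~.
\]
Under \eqref{eq:three}, $\|\Pi u'\|\le\beta+\theta\le2\beta$, and
\begin{align*}
|w'^\top\Pi u'|&=\big|\sin\theta\cos\theta\,(u^\top\Pi u-w^\top\Pi w)
+\cos(2\theta)\,w^\top\Pi u\big|\\
&\ge0.4\,\theta-\theta/8>\theta/4\ge(y/8)\|\Pi u'\|~.
\end{align*}
This says that $R\hP R^\top\in\cF$. Hence $(R\mu)(\cF)\ge1/2$.

The matrix $RAR^\top-A$ has two nonzero eigenvalues,
$\pm(\lambda_i-\lambda_{m+1})\sin\theta$, and
$\lambda_i-\lambda_{m+1}\le g+1\le2g$. Lemma~\ref{lem:sym}(b) gives
$\dist(\mu,R\mu)\le2\lceil2g\theta\rceil\le4g\theta+2$. By
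Lemma~\ref{lem:group}(a), and since $\psi(h)$ is large,
\[
4g\eps\theta\ge\psi(h)/512-4\ge\psi(h)/1024~.
\]
Finally, $\psi(h)/y=N$ under all three privacy notions.
\end{proof}

The second term comes from a longer path. Adding about $qg$ records nearly ties
the top $m+1$ eigenvalues. After that, the solver's answer can be moved anywhere
in $O(m)$ steps.

\begin{lemma}\label{lem:path}
If $m<2k$, then $\dist(\mu,R\mu)\le8qg+2m$ for every orthogonal $R$.
\end{lemma}
\begin{proof}
For an $m$-dimensional subspace $V$ with projector $\Pi_V$, and a unit vector
$z\perp V$, let
\[
A_{V,z}=(a+g)\Pi_V+(a+g-1)zz^\top~.
\]
This matrix is feasible: in the first case of \eqref{eq:hard} because
$(m+1)\lceil g\rceil\le4kg\le n$, and in the second by the bound given there. By
Lemma~\ref{lem:sym}(a), its output law does not depend on $z$. Call it $\mu_V$.

If $\dim(V+V')=m+1$, choose $z\perp V$ and $z'\perp V'$ inside $V+V'$. Then
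\[
A_{V,z}+zz^\top=(a+g)\Pi_{V+V'}=A_{V',z'}+z'z'^\top~,
\]
so $\dist(\mu_V,\mu_{V'})\le2$. Exchanging one basis vector at a time gives
$\dist(\mu_V,\mu_{V'})\le2m$ for all $V,V'$.

Now take $V=\cW^\perp$. The difference $A_{V,w}-A$ is positive semidefinite, with
rank $q$ and norm at most $g$. So $\dist(\mu,\mu_V)\le2q\lceil g\rceil\le4qg$. The
same bound holds for $\dist(R\mu,\mu_{RV})$, and the triangle inequality finishes
the proof.
\end{proof}

\begin{lemma}\label{lem:global}
$g\eps=\Omega(H/q)$.
\end{lemma}
\begin{proof}
If $m\ge2k$, then $q\ge m/2$, and \eqref{eq:HN} gives
$H/q\le2N\sqrt{k/(m\eta)}\le2N/\alpha$. So Lemma~\ref{lem:local} suffices.

Assume now that $m<2k$. Then $\alpha^2\le2\eta$, and Lemma~\ref{lem:angle} shows
that $\cF=\{\Delta(\hP)\le36k\eta\}$ has $\mu(\cF)\ge0.8$. For a uniformly random
$R$, the mean of $(R\mu)(\cF)$ is the probability $v$ that a uniformly random
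rank-$k$ projector lies in $\cF$.

To bound $v$, write a standard Gaussian $d\times k$ matrix as
$G=U(G^\top G)^{1/2}$. The projector $UU^\top$ is uniform and independent of
$\|G\|$, and $\|(I-P)G\|_F^2\le\Delta(UU^\top)\|G\|^2$. Since $\|G\|\le6\sqrt d$
with probability at least $1/2$, and $\eta$ is small,
\[
v\le2\Pr\big[\chi^2_{k(d-k)}\le36^2kd\eta\big]
\le2\,(2e\cdot36^2\eta)^{k(d-k)/2}\le2\eta^{kd/8}~.
\]
Choose $R$ with $(R\mu)(\cF)\le v$. Lemmas~\ref{lem:group}(a) and~\ref{lem:path}
give
\[
\eps(8qg+2m)\ge H/16-2~.
\]
If $H\ge128m$, this yields $g\eps\ge H/(256q)$. Suppose instead that $H<128m$.
Since $m<2k$ and $m\le cd$, we have $128m\le\sqrt{kd}\le d$. So we must be in the
approximate case with $H=\ell\le d$. Then $H\le N$, and Lemma~\ref{lem:local}
again suffices.
\end{proof}

We can now assemble the three theorems.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:priv} and~\ref{lem:acc} give the upper bound. For the lower bound,
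apply Lemmas~\ref{lem:local} and~\ref{lem:global} with
$n=\max\{n_m,\lceil2/\gamma\rceil\}$. They give
$\gamma\eps n=\Omega(N/\alpha+H/q)$. For small $c$, Lemma~\ref{lem:local} also
forces $\gamma n>3$, so $n=n_m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
For the upper bound, return a top-$k$ projector of $A+Z/\eps_0$, and use
Lemmas~\ref{lem:noise} and~\ref{lem:pert} with $B=A$ and $\kappa=1$.

For the lower bound, take $A=gP$, set $m=k$ in the definitions of $w$ and $\cW$,
and redefine $\alpha^2=\eta/(k\gamma)\le c$. The maps that fix $\cW^\perp$ now fix
$A$ itself, so $\mu$ is invariant without any truncation. Accuracy gives
$\Delta(\hP)\le k\alpha^2$ with probability at least $0.9$. The proof of
Lemma~\ref{lem:local} therefore applies unchanged. It gives
$\gamma\eps n=\Omega(N\sqrt{k\gamma/\eta})$, and we conclude as above.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nogap}]
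A mechanism that is accurate for $\gamma=0$ is accurate for every $\gamma>0$. If
$m\le ck/\eta$, let $\gamma\to0$ in Theorem~\ref{thm:main} to get $n_m=\infty$.
Theorem~\ref{thm:full} with $\gamma=\eta/(ck)$ gives
$n_m\ge n_d=\Omega(kN/(\eps\eta))$.

Now let $m\ge20k/\eta$ and $n\ge CkN/(\eps\eta)$ for a large constant $C$. Run
Algorithm~\ref{alg} with $g=n/m$ and the fixed value $t=b=2n/m$. The privacy proof
is unaffected. Assume the event from the proof of Lemma~\ref{lem:acc}. Since
$q\ge m/2$, \eqref{eq:HN} gives $\tau\le\hat\tau\le\tau+n/m\le b$, so the test
passes. The eigenvalues of $A-f_t(A)$ lie in $[-g,2b]$, and $UU^\top$ is optimal
for $f_t(A)+E$. Therefore
\[
\exc_A(UU^\top)\le k(2b+g)+2k\|E\|\le5kn/m+O(kN/\eps)\le\eta n/2~.
\]
Passing from $U$ to $Y$ costs at most $\eta n/2$, as before.
\end{proof}

\section{Discussion}
Discarding the lower eigenvectors has a statistical cost that no choice of noise
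can remove. The same results say how to avoid it. For $\eta\le ck\gamma$,
requesting $\max\{2k,1/\gamma\}$ eigenvectors is as good, up to a constant, as
having the whole matrix.

Our bounds concern information, not running time. We assume an exact solver, and
as written, the post-processing takes one eigendecomposition of a $d\times d$
matrix, whatever the value of $n$. It also matters that $m$ is fixed in advance,
as it is when only a stored truncated SVD is available. If the solver can be
asked, after $t$ is drawn, for all eigenpairs above $\min\{t,b\}$, then the test
is unnecessary and the term $H/q$ disappears from the upper bound.

The argument of Lemma~\ref{lem:path} needs only a short path to an instance at
which the solver's answer can be moved freely. Other low-rank problems with a
symmetry group have such instances, and it would be interesting to know whether
they have a similar tradeoff.

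\begin{thebibliography}{99}\small
\bibitem{AP} A.~B. Aleksandrov and V.~V. Peller. Operator Lipschitz functions.
\emph{Russian Mathematical Surveys}, 71, 2016.
\bibitem{BS} M.~Bun and T.~Steinke. Concentrated differential privacy:
simplifications, extensions, and lower bounds. \emph{TCC}, 2016.
\bibitem{CXZ} T.~T. Cai, D.~Xia and M.~Zha. Optimal differentially private PCA and
estimation for spiked covariance matrices. arXiv:2401.03820.
\bibitem{CSS} K.~Chaudhuri, A.~D. Sarwate and K.~Sinha. Near-optimal algorithms
for differentially-private principal components. arXiv:1207.2812.
\bibitem{DN1} T.~d'Orsi and G.~Novikov. Tight differentially private PCA via
matrix coherence. arXiv:2510.26679.
\bibitem{DN2} T.~d'Orsi and G.~Novikov. On purely private covariance estimation.
arXiv:2510.26717.
\bibitem{DNM} T.~d'Orsi, G.~Novikov and W.~McKelvie. Settling pure differentially
private covariance estimation. arXiv:2612.11336.
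\bibitem{DS} J.~D\"ungler and A.~Sanyal. Optimal rates for adaptive private
$k$-PCA. arXiv:2611.12419.
\bibitem{DR} D.~Durfee and R.~Rogers. Practical differentially private top-$k$
selection with pay-what-you-get composition. \emph{NeurIPS}, 2019.
\bibitem{DL} C.~Dwork and J.~Lei. Differential privacy and robust statistics.
\emph{STOC}, 2009.
\bibitem{DRoth} C.~Dwork and A.~Roth. \emph{The Algorithmic Foundations of
Differential Privacy}. Now Publishers, 2014.
\bibitem{DTTZ} C.~Dwork, K.~Talwar, A.~Thakurta and L.~Zhang. Analyze Gauss:
optimal bounds for privacy-preserving principal component analysis. \emph{STOC},
2014.
\bibitem{EN} A.~Ene and H.~L. Nguyen. Gap-free differentially private PCA for
Gaussian data. arXiv:2609.31614.
\bibitem{GG} R.~Gilad-Bachrach and A.~Gonen. Smooth sensitivity based approach for
differentially private principal component analysis. arXiv:1710.10556.
\bibitem{HP} M.~Hardt and E.~Price. The noisy power method: a meta algorithm with
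applications. \emph{NeurIPS}, 2014.
\bibitem{HT} M.~Hardt and K.~Talwar. On the geometry of differential privacy.
\emph{STOC}, 2010.
\bibitem{JXZ} W.~Jiang, C.~Xie and Z.~Zhang. Wishart mechanism for differentially
private principal components analysis. arXiv:1511.05680.
\bibitem{KT} M.~Kapralov and K.~Talwar. On differentially private low rank
approximation. \emph{SODA}, 2013.
\bibitem{KVK} A.~Khayatian, A.~Vullikanti and A.~Konar. Differentially private and
scalable estimation of the network principal component. arXiv:2505.03858.
\bibitem{LT} C.~J. Lebeda and J.~T\v{e}tek. Better differentially private
approximate histograms and heavy hitters using the Misra--Gries sketch.
arXiv:2301.02457.
\bibitem{LWMW} Y.~Lin, E.~Wang, Y.-A. Ma and Y.-X. Wang. Purifying approximate
differential privacy with randomized post-processing. arXiv:2503.21071.
\bibitem{LKJO} X.~Liu, W.~Kong, P.~Jain and S.~Oh. DP-PCA: statistically optimal
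and differentially private PCA. arXiv:2205.13709.
\bibitem{SS} V.~Singhal and T.~Steinke. Privately learning subspaces.
arXiv:2106.00001.
\bibitem{SU} T.~Steinke and J.~Ullman. Between pure and approximate differential
privacy. \emph{Journal of Privacy and Confidentiality}, 7(2), 2016.
\bibitem{Ts} E.~Tsfadia. On differentially private subspace estimation in a
distribution-free setting. arXiv:2402.06465.
\end{thebibliography}

\end{document}
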